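# The largest speed-up of the Metropolis algorithm obtainable by widening the k lowest energy gaps

Claude

*Autonomous unpublished manuscript*

**Keywords:** Metropolis algorithm; Relaxation time; Hitting time; Markov chain mixing time; Protein folding

## Abstract

Nakade and Biswas (2012) proved that lowering the energy of the ground state alone never reduces the relaxation time of the Metropolis algorithm, and asked what happens when the energy gap is increased in other ways. We lower the $k$ lowest energy levels by arbitrary amounts, subject to the condition that no gap between consecutive levels shrinks. Suppose each of these $k$ states has at most $b$ neighbours among the remaining states. We show that the relaxation time falls by at most an explicit factor $S(k,b)$, which equals $1$ for $k=1$ and is asymptotic to $4(b+1)k^2/\pi^2$ for large $k$. For $b\ge1$, the worst-case expected time to reach the ground state falls by at most the factor $1+bk(k-1)/2$. We construct examples showing that both factors are exactly optimal. For $b\ge1$ and $k\ge2$, the largest possible speed-up of the total variation mixing time is $\Theta(bk^2)$. None of these bounds depends on the number of states or on how far the levels are moved.

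## 1. Introduction

A natural protein finds its native conformation quickly, although it has exponentially many conformations to choose from. Šali, Shakhnovich and Karplus [15] studied this phenomenon by running the Metropolis algorithm on self-avoiding chains of beads in the cubic lattice. The chains that folded rapidly were those whose minimum energy lay well below the next energy level. This led them to conjecture that such a gap characterizes rapid folding.

Clote [4] gave an upper bound on the mixing time that improves as the gap grows. Nakade and Biswas [12] then showed that if the gap is increased by lowering the ground state alone, the relaxation time cannot decrease. Their proof rests on the linearity of a characteristic polynomial in one parameter, which is lost when several energies move. They left open the effect of other ways of making the minimum pronounced.

We consider making a whole group of low-lying states more pronounced. Each of the $k$ lowest gaps between consecutive energy levels may be widened by any amount, and the other gaps stay fixed. The case $k=1$ is that of [12]. Let $b$ bound the number of neighbours that any of the $k$ lowest states has among the other states.

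Monotonicity fails already for $k=2$, and we determine exactly how badly it can fail. Put $H_1=0$ and

$$H_k=\frac1{4\sin^2\frac{\pi}{4k-2}}\qquad(k\ge2).$$

The supremum of the factors by which the relaxation time can fall is

$$S(k,b)=\frac{(b+1)H_k+1+\sqrt{((b+1)H_k+1)^2-4H_k}}2 .$$

Since $S(1,b)=1$, this contains the theorem of [12]. At the other extreme, it shows that cooling a Metropolis chain on $n$ states reduces its relaxation time by at most the factor $H_n$, which is again optimal.

The experiments of [15] measured first passage times to the ground state. For the worst-case expected first passage time, and $b\ge1$, we show that the optimal factor is $1+bk(k-1)/2$. For the total variation mixing time, with $b\ge1$ and $k\ge2$, it is $bk^2$ up to absolute constants.

The usual tools do not give bounds of this kind. The perturbation lemma of Holley and Stroock [8] loses a factor exponential in the energy shift. Their estimate of the spectral gap by barrier heights [9] has prefactors that grow with the state space. Passing from relaxation time to mixing time by the standard inequality costs a logarithm of the smallest stationary probability. Moreover, Ding and Peres [5] showed that even bounded changes of conductances can change the order of the mixing time. Monotonicity in the temperature is known for special chains, such as the mean-field Ising Glauber dynamics [10].

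For the relaxation time, our approach is to compress an eigenfunction of the original chain between consecutive values that it takes on the $k$ lowest states. One compression controls its mass on those states, and a second controls its mass elsewhere. For hitting times, we reduce the chain to the $k$ lowest states and the target, and prove an inequality for every cut of the reduced chain.

## 2. Preliminaries

We refer to [1,11] for the theory of reversible Markov chains. Let $G$ be a connected graph on $\Omega=\{0,\dots,n-1\}$, $n\ge2$, with maximum degree at most $d$. State $i$ has energy $E_i$ and *value* $V_i=e^{-E_i/T}$, where

$$V_0\ge V_1\ge\dots\ge V_{n-1}>0.$$

The Metropolis chain $P$ moves from $i$ to each neighbour $j$ with probability $\frac1{2d}\min\{1,V_j/V_i\}$, and otherwise stays at $i$. It is lazy and reversible, and its stationary distribution $\pi$ is proportional to $V$.

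In [12] the graph is regular and the values are distinct. Our upper bounds need neither assumption. Ties in our examples can be removed by an arbitrarily small perturbation, and we return to regular graphs in Section 4.

As in [12], put $N=2d(I-P)$, and let $\lambda$ be its second smallest eigenvalue. The relaxation time is $t_{\rm REL}=2d/\lambda$. Give each edge the conductance $c_{ij}=\min\{V_i,V_j\}$, and put $c_{ij}=0$ for non-edges. Then

$$V_i(Ng)_i=\sum_jc_{ij}(g_i-g_j).$$

Thus the eigenvalues of $N$ are given by the min-max principle for the forms

$$\mathcal E(g)=\sum_{\text{edges }ij}c_{ij}(g_i-g_j)^2,\qquad \|g\|^2=\sum_iV_ig_i^2 .$$

**Definition.** Let $1\le k\le n$. A *$k$-widening* of $V$ is a vector $V'_i=r_iV_i$, where

$$r_0\ge r_1\ge\dots\ge r_{k-1}\ge1,\qquad r_i=1\quad(i\ge k).$$

Put $K=\{0,\dots,k-1\}$ and $O=\Omega\setminus K$. We call $V'$ a *$(k,b)$-widening* if every state of $K$ has at most $b$ neighbours in $O$.

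The gap $E_i-E_{i-1}$ grows by $T\ln(r_{i-1}/r_i)$, so this is the operation described in the introduction. Since $G$ is connected, $b=0$ is possible only when $k=n$.

Primed symbols refer to the chain with values $V'$. Call an edge *inner* if both its ends are in $K$, and put $v=V_{k-1}$. Since $r$ and $V$ are ordered in the same way,

$$c'_{ij}=\min\{r_i,r_j\}\,c_{ij}. \tag{1}$$

Hence only inner edges change their conductance, and the rows of $P$ indexed by $O$ do not change. Also,

$$c_{ij}\ge v\ \text{ on inner edges},\qquad c_{ij}\le v\ \text{ on all other edges}. \tag{2}$$

We use the discrete Wirtinger inequality of Fan, Taussky and Todd [6]. For $m\le k-1$ and real $\eta_1,\dots,\eta_m$,

$$\sum_{j=1}^m(\eta_1+\dots+\eta_j)^2\le H_k\sum_{j=1}^m\eta_j^2. \tag{3}$$

When $m=k-1\ge1$, equality holds for some nonzero $\eta$. We also note that

$$S(k,b)=\max_{p^2+q^2=1}\Big[H_kp^2+\big(\sqrt{bH_k}\,p+q\big)^2\Big], \tag{4}$$

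because this quadratic form has trace $(b+1)H_k+1$ and determinant $H_k$. In particular, $(b+1)H_k\le S(k,b)\le(b+1)H_k+1$.

**Notations.**

- $V(A)=\sum_{i\in A}V_i$, and similarly for other vectors.
- $\|g\|_A^2=\sum_{i\in A}V_ig_i^2$.
- $t_{\rm HIT}(Z)$ is the expected number of steps to reach the set $Z$, maximized over initial states.
- $t_{\rm FOLD}=t_{\rm HIT}(\{0\})$.
- $t_{\rm MIX}$ is the first time at which the total variation distance to $\pi$ is at most $1/4$ from every initial state.

Finally, we need three known facts about irreducible lazy reversible chains with at least two states:

$$t_{\rm REL}\le3t_{\rm MIX},\qquad t_{\rm HIT}(Z)\le\frac{8t_{\rm MIX}}{\pi(Z)}, \tag{5}$$

$$t_{\rm MIX}\le C_0\max\{t_{\rm HIT}(Z):\pi(Z)\ge1/4\}. \tag{6}$$

The first follows from $t_{\rm MIX}\ge(t_{\rm REL}-1)\ln2$ [11]. The second follows from the separation bound $P^{2t_{\rm MIX}}(i,j)\ge\pi(j)/4$ [11, Lemma 19.3]. The third, in which $C_0$ is an absolute constant, is due to Peres and Sousi [14] and to Oliveira [13].

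## 3. Results

Throughout this section $V'$ is a $(k,b)$-widening of $V$, and $H=H_k$. We begin with the relaxation time. The first step is to restrict attention to one sign of an eigenfunction. For this we use Friedman's device [7] of cutting each edge where the linearly interpolated eigenfunction vanishes.

Let $NF=\lambda F$ with $F\ne0$. Then $F$ takes both signs. Put $D=\{i:F_i>0\}$ and $f=\max\{F,0\}$. For an edge with $i\in D$ and $j\notin D$, let $w_{ij}=w_{ji}=(F_i-F_j)/F_i\ge1$. Let $w_{ij}=1$ on all other edges. Define

$$Q(g)=\sum_{\text{edges }ij}w_{ij}c_{ij}(g_i-g_j)^2,$$

and define $Q'$ with the same $w$ and with $c'$ in place of $c$. For $i\in D$,

$$\sum_jw_{ij}c_{ij}(f_i-f_j)=\sum_jc_{ij}(F_i-F_j)=\lambda V_if_i. \tag{7}$$

Multiplying by $f_i$ and summing gives $Q(f)=\lambda\|f\|^2$.

**Lemma 1.** *After replacing $F$ by $-F$ if necessary, every $g$ vanishing outside $D$ satisfies $\lambda'\|g\|'^2\le Q'(g)$.*

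**Proof.** Use the signs $\pm$ for the objects obtained from $\pm F$. Suppose there are functions $g^\pm$, vanishing outside $D^\pm$, with $Q'_\pm(g^\pm)<\lambda'\|g^\pm\|'^2$. Let $g=\alpha g^++\beta g^-$, where $(\alpha,\beta)\neq(0,0)$.

On an edge with $F_i>0>F_j$ we have $1/w^+_{ij}+1/w^-_{ij}=1$. By the Cauchy–Schwarz inequality,

$$(g_i-g_j)^2\le w^+_{ij}g_i^2+w^-_{ij}g_j^2 .$$

On any other edge, one of $g^+,g^-$ vanishes at both ends. As their supports are disjoint,

$$\mathcal E'(g)\le\alpha^2Q'_+(g^+)+\beta^2Q'_-(g^-)<\lambda'\|g\|'^2 .$$

This holds on a two-dimensional space, which contradicts the min-max principle. □

Fix the sign given by Lemma 1. We now construct two test functions.

For $g$ vanishing outside $D$, let $\widehat g$ minimize $Q$ among the functions that vanish outside $D$ and agree with $g$ on $K$. This is the harmonic extension to $O\cap D$ for the conductances $w_{ij}c_{ij}$. It depends only on $g|_K$, and it does so linearly and monotonically. It is $Q$-orthogonal to every function supported in $O\cap D$. Since $Q$ and $Q'$ differ only on inner edges, the minimizing and orthogonality properties also hold for $Q'$.

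Put $\zeta=f-\widehat f$. By (7) and the minimum principle, $\zeta\ge0$. Also $Q(f)=Q(\widehat f)+Q(\zeta)$ and $Q'(\zeta)=Q(\zeta)$.

Let $\varphi$ be continuous and piecewise linear on $[0,\infty)$, with $\varphi(0)=0$ and all slopes in $[0,1]$. Define

$$g_\varphi=\widehat{\varphi\circ f}+\zeta .$$

Write $Q_K$ and $Q'_K$ for the contributions of the inner edges to $Q$ and $Q'$. Orthogonality and minimality give $Q'(g_\varphi)\le Q'(\varphi\circ\widehat f)+Q(\zeta)$. On the edges that are not inner, the conductances are unchanged and $\varphi$ does not increase differences. Lemma 1 therefore yields

$$\lambda'\|g_\varphi\|'^2\le Q(f)-Q_K(f)+Q'_K(\varphi\circ f). \tag{8}$$

Let $y$ minimize $f$ on $K$, and put $a_0=f(y)$. List the states of $(K\cap D)\setminus\{y\}$ as $x_1,\dots,x_m$, so that the numbers $a_j=f(x_j)$ are non-decreasing. Then $m\le k-1$, and every value of $f$ on $K$ is one of $a_0\le\dots\le a_m$.

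Call the interval $I_j=(a_{j-1},a_j)$ *spanned* if it lies between the values of $f$ at the two ends of some inner edge. Put $\rho_j=\max_{l\ge j}r_{x_l}$. We use two choices of $\varphi$:

- $\varphi_0$ has slope $0$ on each spanned interval, and slope $1$ elsewhere.
- $\varphi_1$ has slope $\rho_j^{-1/2}$ on each spanned interval $I_j$, and slope $1$ elsewhere.

Clearly $Q'_K(\varphi_0\circ f)=0$. By (8), we may therefore define $p,q\ge0$ by

$$q=\|g_{\varphi_0}\|_{O\cup\{y\}},\qquad\lambda'(p^2+q^2)=Q(f),$$

and we have

$$Q_K(f)\le\lambda'p^2. \tag{9}$$

**Proposition 1.** $\sum_{j=1}^mV_{x_j}a_j^2\le Hp^2$.

**Proof.** We may assume $m\ge1$. Consider an inner edge on which $f$ is not constant. The end with the larger value of $f$ is some $x_j$. By (1), the conductance of the edge is multiplied by at most $r_{x_j}$. Every interval $I_l$ that it spans has $l\le j$, so the slope of $\varphi_1$ there is at most $r_{x_j}^{-1/2}$. Hence $Q'_K(\varphi_1\circ f)\le Q_K(f)$, and (8) gives $\|g_{\varphi_1}\|'^2\le p^2+q^2$.

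Since $\varphi_1\ge\varphi_0$ and $\zeta\ge0$, we have $g_{\varphi_1}\ge g_{\varphi_0}\ge0$. So the states of $O\cup\{y\}$ contribute at least $q^2$ to $\|g_{\varphi_1}\|'^2$. Consequently,

$$\sum_{j=1}^mr_{x_j}V_{x_j}\varphi_1(a_j)^2\le p^2. \tag{10}$$

Call $j$ a *record* if $x_j$ has the smallest label among $x_j,\dots,x_m$. Let the records be $j_1<\dots<j_s=m$. Put $j_0=0$ and $\alpha_0=0$, and for $1\le l\le s$ put

$$\alpha_l=a_{j_l},\qquad U_l=V_{x_{j_l}},\qquad\eta_l=\sqrt{U_l}\,(\alpha_l-\alpha_{l-1}).$$

Put $\eta_l=0$ for $l>s$. Note that $U_1\ge\dots\ge U_s$.

If $j_{l-1}<j\le j_l$, then the smallest label among $x_j,\dots,x_m$ is $x_{j_l}$. Thus $\rho_j=r_{x_{j_l}}$ and $V_{x_j}\le U_l$. The slope of $\varphi_1$ on $(\alpha_{l-1},\alpha_l)$ is therefore at least $r_{x_{j_l}}^{-1/2}$. Keeping only the records in (10), we get $\sum_l\eta_l^2\le p^2$.

For $j_{l-1}<j\le j_l$ we also have $l\le j$, and so

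$$\sqrt{V_{x_j}}\,a_j\le\sqrt{U_l}\,\alpha_l\le\eta_1+\dots+\eta_l\le\eta_1+\dots+\eta_j .$$

The proposition now follows from (3). □

**Proposition 2.** *The function $u=f-g_{\varphi_0}$ satisfies $u(y)=0$ and $\|u\|_O^2\le bHp^2$.*

**Proof.** Let $\delta_j=a_j-a_{j-1}$ if $I_j$ is spanned, and $\delta_j=0$ otherwise. Then $u(x_j)=\delta_1+\dots+\delta_j$, and $u$ vanishes on the rest of $K$. Assign each spanned interval to one inner edge that spans it. The square of a sum of non-negative numbers is at least the sum of their squares, so (2) and (9) give

$$v\sum_j\delta_j^2\le Q_K(f)\le\lambda'p^2. \tag{11}$$

Write $u=u_K+u_O$, where the two terms are supported in $K$ and in $O$. Since $u=\widehat f-\widehat{\varphi_0\circ f}$, it is $Q$-orthogonal to $u_O$. Hence

$$Q(u_O)=Q(u_K)-Q(u).$$

An edge with no end in $O\cap D$ contributes equally to $Q(u_K)$ and $Q(u)$. An edge with an end in $O\cap D$ contributes to $Q(u_K)$ only if its other end is some $x_j$. In that case both ends are in $D$, so its factor $w$ is $1$, and its conductance is at most $v$. There are at most $b$ such edges at each $x_j$. By (3) and (11),

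$$Q(u_O)\le bv\sum_ju(x_j)^2\le bHv\sum_j\delta_j^2\le bH\lambda'p^2 .$$

Finally, Lemma 1 gives $\lambda'\|u\|_O^2\le Q'(u_O)=Q(u_O)$. □

These two estimates yield our main result.

**Theorem 1.** *Every $(k,b)$-widening satisfies*

$$t'_{\rm REL}\ge\frac{t_{\rm REL}}{S(k,b)} .$$

*For all integers $k\ge1$ and $b\ge0$ with $(k,b)\ne(1,0)$, the number $S(k,b)$ cannot be replaced by a smaller one, even for trees of maximum degree at most $b+2$.*

**Proof.** By Proposition 2 and the triangle inequality, $\|f\|_{O\cup\{y\}}\le q+\sqrt{bH}\,p$. Together with Proposition 1 and (4), this gives

$$\|f\|^2\le Hp^2+\big(\sqrt{bH}\,p+q\big)^2\le S(k,b)(p^2+q^2)=S(k,b)\frac{\lambda}{\lambda'}\|f\|^2 .$$

Hence $\lambda'\le S(k,b)\lambda$, which is the stated inequality.

For $k=1$, optimality follows by taking $V'=V$. For $k\ge2$, take the path $0,1,\dots,k-1$ and attach $b$ leaves to each of $1,\dots,k-1$. Let $V_0=M\ge1$, let all other values be $1$, and let $r_i=R^{k-i}$ for $i<k$.

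As $R\to\infty$, the probability of every move away from the root $0$ tends to zero in the widened chain. So $N'$ tends to a triangular matrix with diagonal $(0,1,\dots,1)$, and $\lambda'\to1$.

As $M\to\infty$, row $0$ of $N$ tends to zero and the other rows stay fixed. Therefore

$$\frac1\lambda\longrightarrow\max_{g_0=0,\ g\ne0}\frac{\sum_ig_i^2}{\sum_{\text{edges }ij}(g_i-g_j)^2}. \tag{12}$$

Choose $\eta$ attaining equality in (3) with $m=k-1$ and $\sum\eta_j^2=1$, and put $z_j=\eta_1+\dots+\eta_j$.

If $b=0$, the choice $g_j=z_j$ gives the quotient $H=S(k,0)$. If $b\ge1$, take $(p,q)$ attaining the maximum in (4). Let $g$ equal $pz_j$ at the path vertex $j$, and $(p+q/\sqrt{bH})z_j$ at each of its leaves. The denominator in (12) is then $p^2+q^2=1$, and the numerator is $Hp^2+(\sqrt{bH}\,p+q)^2=S(k,b)$. In both cases $\lambda'/\lambda$ comes arbitrarily close to $S(k,b)$. □

**Corollary 1.** *For every energy function on a connected graph with $n\ge2$ vertices, and all temperatures $0<T'<T$,*

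$$t_{\rm REL}(T')\ge4\sin^2\!\Big(\frac\pi{4n-2}\Big)\,t_{\rm REL}(T).$$

*The constant is optimal for every $n$.*

**Proof.** Up to a common factor in all the values, cooling is an $(n,0)$-widening, and $S(n,0)=H_n$.

For optimality, take the path $0,\dots,n-1$ with $E_0=-1/\varepsilon$ and $E_i=i\varepsilon$ for $i\ge1$. As $T'\to0$ we have $\lambda'\to1$. At $T=1$, we have $1/\lambda\to H_n$ as $\varepsilon\to0$, just as in (12). □

We turn to hitting times, and assume from now on that $b\ge1$. Fix a nonempty target set $Z$, and put $B=K\cup Z$ and $L=K\setminus Z$. We use the standard reduction of a chain to a subset of its states [1].

Let $2d\,h_i$ and $2d\,\sigma_i$ be the expected numbers of steps from $i$ to $Z$ and to $B$, respectively. For $j\in B$, let $e_j(i)$ be the probability that the chain started at $i$ first meets $B$ at $j$. The functions $\sigma$ and $e_j$ are the same for the two chains, and

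$$h=\sigma+\sum_{j\in B}h_je_j,\qquad h'=\sigma+\sum_{j\in B}h'_je_j. \tag{13}$$

For $i\in K$ and $j\in B$, define

$$\mu_i=\sum_{z\in O}c_{iz}\sigma_z,\qquad\gamma_{ij}=\sum_{z\in O}c_{iz}e_j(z),\qquad\kappa_{ij}=c_{ij}\mathbf 1_{j\in K}.$$

Of these, only $\kappa$ is changed by the widening. Reversing paths shows that $\gamma_{ij}=\gamma_{ji}$ for $i,j\in K$. Outside $Z$ we have $Nh=N'h'=1$. Substituting (13), we obtain for $i\in L$

$$V_i+\mu_i=\sum_{j\in B}(\kappa_{ij}+\gamma_{ij})(h_i-h_j), \tag{14}$$

$$V'_i+\mu_i=\sum_{j\in B}(\kappa'_{ij}+\gamma_{ij})(h'_i-h'_j). \tag{15}$$

For nonempty $A\subseteq L$, let $\kappa_A$ and $\gamma_A$ be the sums of $\kappa_{ij}$ and of $\gamma_{ij}$ over $i\in A$ and $j\in B\setminus A$. Put $C_A=\kappa_A+\gamma_A$, which is positive because $G$ is connected.

The next lemma is a familiar summation over level sets; see [2] for a version concerning resistances.

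**Lemma 2.** *There are sets $A_l\subseteq L$ with $|A_l|=l$, for $1\le l\le|L|$, such that*

$$\max h\le\max\sigma+\sum_{l=1}^{|L|}\frac{V(A_l)+\mu(A_l)}{C_{A_l}} .$$

**Proof.** Order $L$ by decreasing $h$, and let $A_l$ consist of the first $l$ states. Let $\theta_l$ be the value of $h$ at the $l$th state, and put $\theta_{|L|+1}=0$. When we sum (14) over $A_l$, the terms with $j\in A_l$ cancel. Hence

$$V(A_l)+\mu(A_l)\ge C_{A_l}(\theta_l-\theta_{l+1}).$$

Dividing by $C_{A_l}$ and summing over $l$ bounds $\theta_1=\max_Bh$. Now use (13). □

The following lemma bounds each of these terms using only the widened chain.

**Lemma 3.** *Let $t=\max h'$. For every nonempty $A\subseteq L$,*

$$V(A)+\mu(A)\le b\,|A|\,C_A\,t .$$

*If $\kappa_A=0$, then $V(A)+\mu(A)\le C_At$.*

**Proof.** There are two cases.

*Case 1: $\kappa_A=0$.* Summing (15) over $A$ gives $V'(A)+\mu(A)\le\gamma_At$. Both assertions follow, since $V\le V'$.

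*Case 2: $\kappa_A>0$.* By (2), $C_A\ge v$. For $i\in A$, put

$$W_i=\{l\in A:h'_l\le h'_i\},\qquad R_i=\max_{l\in W_i}r_l.$$

Sum (15) over $W_i$. The terms with $j\in W_i$ cancel, and those with $j\in A\setminus W_i$ are non-positive. By (1), the remaining terms add up to at most $(R_i\kappa_A+\gamma_A)h'_i$. The state of $W_i$ with the smallest label has multiplier $R_i$ and original value at least $V_i$. Therefore

$$R_iV_i+\mu(W_i)\le(R_i\kappa_A+\gamma_A)h'_i. \tag{16}$$

In particular,

$$V_i\le C_Ah'_i\qquad(i\in A). \tag{17}$$

Next, (13) and (2) give

$$\mu_i+\sum_{j\in B}\gamma_{ij}(h'_j-h'_i)=\sum_{z\in O}c_{iz}(h'_z-h'_i)\le bv(t-h'_i).$$

Let $x$ maximize $h'$ on $A$. Summing the last inequality over $A$, we get

$$\mu(A)\le\gamma_Ah'_x+bC_A\sum_{i\in A}(t-h'_i). \tag{18}$$

Note that $W_x=A$. Multiply (16), with $i=x$, by $1/R_x$. Multiply (18) by $1-1/R_x$, and add. This gives

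$$V_x+\mu(A)\le C_Ah'_x+bC_A\sum_{i\in A}(t-h'_i).$$

Adding (17) for the other states of $A$, and using $b\ge1$, we conclude that

$$V(A)+\mu(A)\le C_A\sum_{i\in A}\big[h'_i+b(t-h'_i)\big]\le b|A|C_At .\qquad\square$$

**Theorem 2.** *Let $b\ge1$. For every $(k,b)$-widening and every nonempty $Z\subseteq\Omega$,*

$$t_{\rm HIT}(Z)\le\Big(1+b\,\frac{m(m+1)}2\Big)\,t'_{\rm HIT}(Z),\qquad m=|K\setminus Z| .$$

*In particular,*

$$t'_{\rm FOLD}\ge\frac{t_{\rm FOLD}}{1+bk(k-1)/2}.$$

*The last denominator is optimal for all integers $k,b\ge1$, when the degrees of the states outside $K$ are unrestricted.*

**Proof.** Since $\sigma\le h'$, the inequalities follow from Lemmas 2 and 3.

Optimality is trivial for $k=1$. For $k\ge2$, take the path $0,\dots,k-1$. Join each of $1,\dots,k-1$ to the centres of $b$ new stars, each with $M\ge2$ vertices. Let $V_0=n$, let all other values be $1$, and let $r_i=R^{k-i}$ for $i<k$.

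In a rooted tree, the expected time to cross an edge towards the root is $2d$ times the total value below the edge, divided by its conductance. Hence

$$\frac{t_{\rm FOLD}}{2d}=1+M+(1+bM)\frac{k(k-1)}2,\qquad\lim_{R\to\infty}\frac{t'_{\rm FOLD}}{2d}=1+M+(k-1).$$

The ratio tends to $1+bk(k-1)/2$ as $M\to\infty$. □

To treat the mixing time we need one more standard fact, whose proof we include.

**Lemma 4.** $t_{\rm MIX}\le96\,C_0\,t_{\rm FOLD}$.

**Proof.** Let $\tau=\lceil2t_{\rm FOLD}\rceil\le3t_{\rm FOLD}$. From any state, the chain visits $0$ within $\tau$ steps with probability at least $1/2$. The eigenvalues of $P$ are non-negative, so $P^l(0,0)\ge\pi(0)$ for all $l$.

Thus for $l\ge\tau$ we have $P^l(j,0)\ge\pi(0)/2$, and by reversibility $P^l(0,j)\ge\pi(j)/2$. It follows that $P^{2\tau}(i,j)\ge\pi(j)/4$ for all $i,j$. So $t_{\rm HIT}(Z)\le32\tau$ whenever $\pi(Z)\ge1/4$, and (6) completes the proof. □

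**Theorem 3.** *There are absolute constants $C,c>0$ with the following properties. For $b\ge1$, every $(k,b)$-widening satisfies*

$$t'_{\rm MIX}\ge\frac{t_{\rm MIX}}{Cbk^2}.$$

*For all integers $k\ge2$ and $b\ge1$, there is a $(k,b)$-widening on a tree of maximum degree at most $b+2$ with $t_{\rm MIX}\ge c\,bk^2\,t'_{\rm MIX}$.*

**Proof.** For the first assertion we distinguish two cases.

*Case (i): $\pi'(K)\le1/2$.* Here $V'(\Omega)\le2V(O)\le2V(\Omega)$. So $\pi(Z)\ge1/4$ implies $\pi'(Z)\ge1/8$, and then $t'_{\rm HIT}(Z)\le64t'_{\rm MIX}$ by (5). Theorem 2 gives $t_{\rm HIT}(Z)\le128bk^2t'_{\rm MIX}$, and (6) applies.

*Case (ii): $\pi'(K)>1/2$.* Here $\pi'(0)>1/(2k)$. Take $Z=\{0\}$, so that $B=K$, and put $s=t'_{\rm MIX}/(2d)$. By (5),

$$\max\sigma\le16s,\qquad\max h'\le16ks,\qquad1/\lambda'\le3s .$$

We claim that $V(A)+\mu(A)\le22bks\,C_A$ for every nonempty $A\subseteq K\setminus\{0\}$. If $\kappa_A=0$, this follows from the second assertion of Lemma 3.

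Suppose $\kappa_A>0$. Then $C_A\ge v$, so the definition of $\mu$ gives $\mu(A)\le16b|A|s\,C_A$. Let $x$ be the smallest label in $A$, and let $g=\sum_{j\in A}e_j$. This function is harmonic on $O$, so

$$\mathcal E'(g)=\sum_{i\in A}V_i'(N'g)_i=\kappa'_A+\gamma_A\le r_xC_A .$$

We have $g_x=1$, $g_0=0$ and $V'_0\ge V'_x$. Hence $\|g-a\|'^2\ge r_xV_x/2$ for every constant $a$. Taking $a$ to be the $\pi'$-mean of $g$ gives

$$V_x\le2C_A/\lambda'\le6s\,C_A.$$

So $V(A)\le6|A|s\,C_A$, which proves the claim.

Lemma 2 now gives $\max h\le16s+22bk(k-1)s\le22bk^2s$. Thus $t_{\rm FOLD}\le22bk^2t'_{\rm MIX}$, and Lemma 4 completes this case.

For the second assertion, use the example of Theorem 2 with each star replaced by a complete binary tree on $M\ge k$ vertices, attached at its root. The crossing-time formula gives

$$\frac{t_{\rm FOLD}}{2d}\ge bM\frac{k(k-1)}2,\qquad\frac{t'_{\rm FOLD}}{2d}\le2M+k\le3M$$

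for large $R$. Since $\pi(0)\ge1/2$, (5) gives $t_{\rm MIX}\ge t_{\rm FOLD}/16$. Lemma 4 gives $t'_{\rm MIX}\le96C_0t'_{\rm FOLD}$. The assertion follows. □

## 4. Discussion

We first return to the $d$-regular graphs of [12]. For $k,d\ge2$, the optimal factor for the relaxation time on such graphs lies between $S(k,d-2)$ and $S(k,d)$. It therefore lies between $(d-1)H_k$ and $(d+1)H_k+1$.

The upper bound is Theorem 1 with $b=d$. For the lower bound, start from the tree of that theorem with $b=d-2$. Repeatedly take two copies of the current graph, and join each vertex of degree less than $d$ to its twin. This ends with a connected $d$-regular graph containing the tree as an induced subgraph. Order the new vertices so that each has an earlier neighbour, and give them the values $\varepsilon,\varepsilon^2,\dots$. As $\varepsilon\to0$, both $N$ and $N'$ become block triangular, and their additional eigenvalues tend to integers that are at least $1$. So the limiting ratio $\lambda'/\lambda$ is unchanged.

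Nakade and Biswas also asked whether their monotonicity is always strict. It is not. Take two copies of the complete graph on five vertices with one edge removed, and join the four vertices of degree three to a new vertex $0$. The result is $4$-regular. Give one copy the values $10,9,8,7,6$, give the corresponding vertices of the other copy half of these values, and let $V_0>10$. Deleting row and column $0$ of $N$ leaves two identical diagonal blocks that do not depend on $V_0$. The smallest eigenvalue of this submatrix is thus repeated. By Cauchy interlacing for the symmetrized matrix, it equals $\lambda$ for every $V_0>10$.

The requirement that no gap shrinks cannot be dropped. On the path with edges $\{0,2\}$ and $\{2,1\}$, the values $(V_0,V_1,V_2)=(1,1,\varepsilon)$ give $\lambda=\varepsilon$. The values $(1,\varepsilon,\varepsilon)$ give $\lambda\to(3-\sqrt5)/2$ as $\varepsilon\to0$. So three states already allow an unbounded speed-up. This change raises the second lowest energy, as in [4], and thereby widens the first gap at the expense of the second. Shrinking energy differences is also the mechanism behind the speed-ups obtained by landscape modification [3].

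In a lattice model with local moves, $d$ is polynomial in the number of beads. Our theorems then show that widening polynomially many of the lowest gaps, by any amounts, improves the relaxation, folding and mixing times by at most a polynomial factor. It cannot turn a superpolynomial folding time into a polynomial one. As in [12], however, we alter the energies of conformations directly. A change of the contact energies will in general move and reorder a very large number of levels, and our results do not cover it.

## 5. Concluding remarks

We have determined how much can be gained by widening the $k$ lowest energy gaps of a Metropolis chain. In terms of $k$ and $b$, the answer is exact for the relaxation time and, when $b\ge1$, for the worst-case expected folding time. For the total variation mixing time, with $k\ge2$ and $b\ge1$, it is exact up to absolute constants. It remains to find the optimal constant in Theorem 3, and to locate the optimal factor for $d$-regular graphs between $S(k,d-2)$ and $S(k,d)$.
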